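\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Dom}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Zeroth-order samplers with Gaussian probes in high dimension:\\
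strong convergence, effective temperature and optimal speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many derivative-free samplers on $\R^d$ evaluate the potential along a few Gaussian directions, called probes, and then move in their span. We analyze such schemes when $d$ is large, the number $J$ of probes is bounded, and the moves have length of order one. Suppose that the potential has bounded Hessian and $O(\sqrt d)$-Lipschitz Laplacian. We prove that every scheme with a Lipschitz update rule, fading memory and nondegenerate downhill drift follows, for $O(d)$ iterations, a time-changed Langevin diffusion with a scalar, state-dependent temperature. The Euclidean error is polylogarithmic in $d$, and neither product structure nor detailed balance is required.

For the multiscale sampler studied by Della Noce and Vaes, we obtain an explicit equation for the equilibrium temperature. This change of temperature accounts for the long-run bias on well-conditioned Gaussian targets, and on strongly log-concave targets when the time step is a small multiple of $1/d$. We also show that no scheme in the class is more than $3.02$ times as fast per evaluation as optimally tuned random walk Metropolis, and that correlating the probes in time lowers the limit per probe.

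Finally, a James--Stein step size gets arbitrarily close to the fraction $(J-2)/J$ of this limit. The resulting sampler has no accept--reject step and tolerates independent evaluation errors of unknown law. Under a Hessian bound and a logarithmic Sobolev inequality alone, and from a start within $O(\sqrt d)$ of the mean, it comes within polylogarithmic distance of an exact sample after $O(d\log d)$ evaluations.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider the problem of sampling, from values of $\Phi\colon\R^d\to\R$ only, the member $\pi_1$ of the family
\begin{equation}\label{eq:gibbs}
\pi_T(\dd\theta)=\frac1{Z_T}\exp\Bigl(-\frac{\Phi(\theta)}T\Bigr)\,\dd\theta,\qquad T>0 .
\end{equation}
The problem arises in Bayesian inference whenever the likelihood is computed by a code that returns no derivatives. If $d$ is large, a finite-difference gradient is too expensive to compute at each iteration, and most methods examine $\Phi$ along a few random directions instead.

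Some of these methods, such as random walk Metropolis, enforce detailed balance. Others insert a randomized gradient estimate into the Langevin equation. The multiscale sampler of Pavliotis, Stuart and Vaes~\cite{PSV} is of the second kind, with directions that evolve as Ornstein--Uhlenbeck processes on a time scale $\varepsilon$. Della Noce and Vaes~\cite{DNV} recently established its accuracy on the torus, in fixed dimension, as its parameters tend to zero. They leave open the analysis on $\R^d$, and whether the memory $\varepsilon>0$ is of any benefit.

We study this sampler in high dimension, at parameter values for which its cost is linear in $d$ and averaging no longer gives the right answer. It turns out that the sampler still simulates Langevin dynamics, but at a different temperature. The reason is the isotropy of the directions, so the same holds for a large class of algorithms. This makes it possible to ask which algorithm in the class is the fastest.

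\paragraph{Comparison with other results from the literature.}
\begin{itemize}
\item Roberts, Gelman and Gilks~\cite{RGG} proved that one coordinate of the stationary random walk Metropolis chain converges to a Langevin diffusion when the target is a product. There are extensions to perturbations of Gaussian measures~\cite{MPS}, to dependent targets satisfying structural conditions~\cite{YRR}, and to multiple proposals~\cite{BDM}. The closest to our work is~\cite{JLM}, which treats the transient phase for product targets. Its limit has a drift and a diffusion coefficient depending on two scalar statistics, as ours does. These are weak limits for particular Metropolis algorithms.

\item Error bounds for zeroth-order Langevin Monte Carlo are given in~\cite{RSBG}. As noted in~\cite{PZ}, they suggest a cost of order $d^2$. In contrast, $\Ot(d)$ evaluations suffice for well-conditioned log-concave targets with random walk Metropolis~\cite{ALPW}, or with the method of~\cite{CCDR} when the evaluations are unbiased and light-tailed. These two guarantees are in total variation, which we do not obtain. We do not improve the order $d$; we determine the best constant in the diffusion speed.

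\item Langevin descriptions and effective temperatures have been derived by the methods of statistical physics for mutation--selection dynamics~\cite{WSPT} and for stochastic gradient descent with persistent batches~\cite{MU}. Reducing the injected noise to compensate for gradient noise is a known device~\cite{VZT}. Our step size is borrowed from shrinkage estimation~\cite{JS,Stein}.
\end{itemize}

\paragraph{Our contributions.}
The number of probes is bounded throughout. The first three items assume a bounded Hessian and an $O(\sqrt d)$-Lipschitz Laplacian.
\begin{itemize}
\item For every scheme with a Lipschitz rule and fading memory, we couple the whole state vector to a Langevin diffusion with polylogarithmic error, as long as the effective coefficients are nondegenerate. The coupling lasts for $O(d)$ iterations. Under a stability condition it lasts for polynomially many, and the scheme equilibrates to one of the measures~\eqref{eq:gibbs}.

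\item For the discrete-time multiscale sampler, we compute how the time step, the memory, the probe radius and independent evaluation errors determine the temperature.

\item We prove a speed limit for the whole class. It shows that memory reduces the attainable speed per probe, whatever the update rule.

\item We construct a sampler that nearly attains the limit and has temperature one without any tuning. Its accuracy is proved for nonconvex potentials, under a Hessian bound and a logarithmic Sobolev inequality.
\end{itemize}

\paragraph{Plan of the paper.}
Section~\ref{sec:method} defines the schemes and their effective coefficients, and Section~\ref{sec:results} states the results. Those for general schemes are proved in Section~\ref{sec:general} and the others in Section~\ref{sec:particular}. Section~\ref{sec:conclusion} lists open questions, and the appendix contains three auxiliary lemmas.

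\paragraph{Statement on the use of artificial intelligence.}
This manuscript, including its proofs, was produced by an AI system.

\section{The numerical methods}\label{sec:method}

\subsection{Description of the methods}

Let $K\geq2$ be a constant independent of $d$, and set
\[
\eta=d^{-1/2},\qquad \gamma(\theta)=\eta|\nabla\Phi(\theta)|,\qquad \tau(\theta)=\eta^2\Delta\Phi(\theta).
\]

\begin{assumption}\label{ass:phi}
The potential is $\mathcal C^2$, $\|\nabla^2\Phi\|\leq K$ in operator norm, and $\Delta\Phi$ is $K\sqrt d$-Lipschitz.
\end{assumption}

Both $\gamma$ and $\tau$ are then $K\eta$-Lipschitz. We write $I\subset[-K,K]$ for the closure of the range of $\tau$. The assumption allows dense dependence between coordinates. For example, it holds for $\Phi(\theta)=|\theta|^2/2+\sum_i\psi_i((M\theta)_i)$ if $M$ has $O(d)$ rows and bounded operator norm, and the $\psi_i''$ and $\psi_i'''$ are uniformly bounded.

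Fix $J\geq1$ and a correlation $\alpha\in[0,1)$, and let $\beta=\sqrt{1-\alpha^2}$. Put $(\alpha_j,\beta_j)=(\alpha,\beta)$ for $1\leq j\leq J$ and $(\alpha_0,\beta_0)=(0,1)$. Let $x_n^j$, for $n\in\Z$ and $0\leq j\leq J$, be independent standard Gaussian vectors in $\R^d$, and let $\xi^j$ be the stationary solution of
\[
\xi^j_n=\alpha_j\xi^j_{n-1}+\beta_jx^j_n .
\]
The vectors $\xi_n^1,\dots,\xi_n^J$ are the probes, and $\xi_n^0$ is a fresh noise. Let $(U_n)$ be i.i.d.\ random seeds. The seeds, the Gaussian vectors and $\theta_0$ are independent. A \emph{rule} is a measurable map $R$ that takes a function on the ball $\{|a|\leq K\}\subset\R^J$ and a seed, and returns $J+1$ coefficients. It defines the scheme
\begin{equation}\label{eq:scheme}\tag{S}
\boxed{\begin{aligned}
f_n(a)&=\Phi\Bigl(\theta_n+\eta\sum_{j=1}^Ja^j\xi_n^j\Bigr)-\Phi(\theta_n),\\
c_n&=(c_n^0,\dots,c_n^J)=R(f_n,U_n),\qquad
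\theta_{n+1}=\theta_n+\eta\sum_{j=0}^Jc_n^j\xi_n^j .
\end{aligned}}
\end{equation}
An arrow denotes the last $J$ components, as in $\vec c=(c^1,\dots,c^J)$. We also write $f_{s,\tau}(a)=s\cdot a+\tau|a|^2/2$ and $q=1-1/K$.

\begin{assumption}\label{ass:rule}
We have $J\leq K$ and $\alpha\leq q$. There is $\kappa\in[-K,K]$ such that, for every $\mathcal C^1$ function $f$ with $f(0)=0$, all $s,s'\in\R^J$ and all $\tau\in I$:
\begin{enumerate}[(a)]
\item $|R(f,U)+(0,\kappa\nabla f(0))|\leq K\bigl(1+\|\nabla f-\nabla f(0)\|_\infty\bigr)$ almost surely;
\item $\E|R(f,U)-R(f_{s,\tau},U)|\leq K\|\nabla f-\nabla f_{s,\tau}\|_\infty$;
\item $\alpha\,\E\bigl|s-s'+\tau\bigl(\vec R(f_{s,\tau},U)-\vec R(f_{s',\tau},U)\bigr)\bigr|\leq q|s-s'|$.
\end{enumerate}
\end{assumption}

Condition (a) limits growth. Condition (b) requires Lipschitz continuity only in the mean, so accept--reject decisions are allowed. Condition (c) says that memory fades, and is void if $\alpha=0$.

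\begin{example}[Metropolis-type rules]\label{ex:rwm}
Random walk Metropolis corresponds to $J=1$, $\alpha=0$, $c^0=0$ and $c^1=\sigma_0\mathbf 1\{U\leq e^{-f(\sigma_0)}\}$, with $U$ uniform on $[0,1]$. More generally, for $\alpha=0$, Assumption~\ref{ass:rule} holds for any rule that chooses among finitely many moves, with probabilities that are Lipschitz functions of finitely many values of $f$.
\end{example}

\begin{example}[The multiscale sampler]\label{ex:dfol}
With $\alpha=e^{-h/\varepsilon}$, consider
\begin{equation}\label{eq:dfol}\tag{EM-DFOL}
\theta_{n+1}=\theta_n-\frac h{J\sigma}\sum_{j=1}^J\Bigl(\Phi(\theta_n+\sigma\xi_n^j)-\Phi(\theta_n)+e_n^j-e_n^0\Bigr)\xi_n^j+\sqrt{2hT_0}\,\xi_n^0 ,
\end{equation}
where the evaluation errors $e_n^j$ are i.i.d.\ with variance $v$. For $T_0=1$ and $v=0$, this is the discrete-time method of~\cite{DNV} for a scalar potential. The value $\varepsilon=0$ means $\alpha=0$. Writing $h=\kappa J/d$ and $\sigma=\sigma_0\eta$ puts it in the form~\eqref{eq:scheme}, with the errors as seeds.
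\end{example}

\subsection{Summary of previous results}

For a sufficiently smooth potential on the torus, it is shown in~\cite{DNV} that the invariant measure of~\eqref{eq:dfol} integrates smooth observables with an error at most $C(h+\sigma^2+\varepsilon/\sqrt J)$, where $C$ depends on $d$ and $\Phi$. We work on $\R^d$ with $h$, $\varepsilon$ and $\sigma^2$ of order $1/d$. All three parameters tend to zero, yet we shall see that the bias per coordinate does not.

\subsection{The frozen chain}

Over a few iterations, $\gamma(\theta_n)$ and $\tau(\theta_n)$ hardly change, and $f_n$ is close to $f_{s_n,\tau}$ with $s_n=\nabla f_n(0)$. A move changes this slope by $\tau\vec c_n$. The change is of order one, and the probes remember it. This feedback is what averaging misses.

For $\gamma\geq0$ and $\tau\in I$, we therefore define the \emph{frozen chain} as the stationary solution in $\R^J$ of
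\begin{equation}\label{eq:frozen}
s_{n+1}=\alpha(s_n+\tau\vec c_n)+\beta\gamma z_{n+1},\qquad c_n=R(f_{s_n,\tau},U_n),
\end{equation}
where the $z_n$ are independent standard Gaussian vectors; see Lemma~\ref{lem:frozen}. The total coefficient that the innovation $x_n^j$ eventually receives is $A_n^j=\beta_j\sum_{i\geq0}\alpha_j^ic^j_{n+i}$. The \emph{mobility}, for $\gamma>0$, and the \emph{diffusivity} are
\begin{equation}\label{eq:mD}
m(\gamma,\tau)=-\frac1\gamma\,\E\bigl[\vec A_0\cdot z_0\bigr],\qquad D(\gamma,\tau)=\frac12\,\E|A_0|^2 .
\end{equation}
We abbreviate $m(\theta)=m(\gamma(\theta),\tau(\theta))$, and similarly for other functions of $(\gamma,\tau)$.

\subsection{Notation}

Constants $C$ depend only on $K$, unless stated otherwise. We write $\Ot(a)$ for a quantity whose Euclidean norm is at most $Ca(\log d)^C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C_pd^{-p}$ for every $p$. This is preserved under intersections of polynomially many events.

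A random vector $\theta$ is \emph{$\Ot(1)$-close to $\pi$} if it can be coupled with $Y\sim\pi$ so that $|\theta-Y|=\Ot(1)$ w.o.p. For comparison, two independent samples of our targets are at distance of order $\sqrt d$.

\section{Main results}\label{sec:results}

The table summarizes the scope of the convergence results. All couplings are constructed on an extension of the probability space.
\begin{center}
\begin{tabular}{llll}
Result & Potential & Scheme & Iterations\\\hline
Theorem~\ref{thm:strong} & Assumption~\ref{ass:phi} & Assumption~\ref{ass:rule} & $n\leq Kd$\\
Theorem~\ref{thm:gibbs}(a) & Assumption~\ref{ass:phi}, Poincar\'e & Assumption~\ref{ass:rule} & $n\leq Kd$\\
Theorem~\ref{thm:gibbs}(b) & Assumption~\ref{ass:phi}, Poincar\'e & Assumptions~\ref{ass:rule}, \ref{ass:stable} & $Cd\log d\leq n\leq d^K$\\
Theorem~\ref{thm:stein}(a) & bounded Hessian, log-Sobolev & \eqref{eq:js} & $Cd\log d\leq n\leq d^K$
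\end{tabular}
\end{center}

\subsection{Strong convergence}

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{ass:phi} and~\ref{ass:rule} hold. Let $\Dom\subset\{\gamma\leq K\}$ be a Borel set containing $\theta_0$, and let $\Theta\colon\R^d\to[1/K,K]$ be a $K\eta$-Lipschitz function with $D=\Theta m$ on $\Dom$. (Where $\gamma=0$, this equality defines $m$.) There are a Brownian motion $W$ and random times $0=t_0\leq t_1\leq\dots$ such that the solution of
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla\Phi(X_t)\,\dd t+\sqrt{2\Theta(X_t)}\,\dd W_t,\qquad X_0=\theta_0,
\end{equation}
satisfies the following w.o.p. For all $n\leq Kd$ such that $\theta_0,\dots,\theta_{n-1}\in\Dom$,
\[
|\theta_n-X_{t_n}|=\Ot(1),\qquad t_n=\frac1d\sum_{k<n}m(\theta_k)+\Ot(\eta).
\]
\end{theorem}

\begin{remark}\label{rem:theta}
By Lemma~\ref{lem:frozen}, $D/m$ is Lipschitz in $(\gamma,\tau)$ wherever $\gamma\in[1/K,K]$ and $m,D\geq1/K$. For the corresponding set $\Dom$, a function $\Theta$ therefore always exists, by Lipschitz extension and after enlarging $K$.
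\end{remark}

\subsection{Equilibria are Gibbs measures}

When $\pi_T$ satisfies a Poincar\'e inequality, set
\[
H_T=\int\Delta\Phi\,\dd\pi_T,\qquad\tau_T=H_T/d,\qquad\gamma_T=\sqrt{T\tau_T},\qquad m_T=m(\gamma_T,\tau_T).
\]
Integration by parts gives $\gamma_T^2=\int\gamma^2\,\dd\pi_T$. We call $T\in[1/K,K]$ an \emph{effective temperature} if $\pi_T$ has Poincar\'e constant at most $K$, $m_T\geq1/K$, and
\begin{equation}\label{eq:balance}
D(\gamma_T,\tau_T)=T\,m_T .
\end{equation}
The \emph{speed} of the scheme is then $m_T/d$, the Langevin time simulated per iteration. Convergence from a distant start requires one more condition.

\begin{assumption}\label{ass:stable}
The local temperature $\T=D/m$ extends to a positive locally Lipschitz function on $[0,\infty)\times I$, and $1/D$, $1/\T$ and $|\nabla\T|$ are at most $K(1+\gamma^2)$. There is a symmetric matrix $P$ with spectrum in $[1/K,K]$ such that, for all $\theta$ and all $\theta'$ with $\gamma(\theta')\leq\gamma_T+1$,
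\[
(\theta-\theta')\cdot P\bigl(\nabla\Phi(\theta)-\nabla\Phi(\theta')\bigr)-\tr P\,\Bigl(\sqrt{\T(\theta)}-\sqrt{\T(\theta')}\Bigr)^2\geq\frac{|\theta-\theta'|^2}K .
\]
\end{assumption}

\begin{theorem}\label{thm:gibbs}
Let Assumptions~\ref{ass:phi} and~\ref{ass:rule} hold, and let $T$ be an effective temperature. In each case below, there are a stationary solution of $\dd X_t=-\nabla\Phi(X_t)\,\dd t+\sqrt{2T}\,\dd W_t$ and random times $t_n$ for which the stated estimates hold w.o.p.
\begin{enumerate}[(a)]
\item If $\theta_0\sim\pi_T$, then $|\theta_n-X_{t_n}|=\Ot(1)$ and $t_n=nm_T/d+\Ot(\eta)$ for all $n\leq Kd$.
\item If Assumption~\ref{ass:stable} holds and $\theta_0$ is within $K\sqrt d$ of the mean of $\pi_T$, then $|\theta_n-X_{t_n}|=\Ot(1)$ and $t_{n+d}-t_n=m_T+\Ot(\eta)$ for all $Cd\log d\leq n\leq d^K$.
\end{enumerate}
For each $n$ in these ranges, $\theta_n$ is $\Ot(1)$-close to $\pi_T$.
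\end{theorem}

\begin{remark}\label{rem:rwm}
For random walk Metropolis, Gaussian integration by parts gives
\[
m(\sqrt\tau,\tau)=D(\sqrt\tau,\tau)=\sigma_0^2\,\Prob\bigl(\mathcal N(0,1)>\sigma_0\sqrt\tau/2\bigr).
\]
So $T=1$ solves~\eqref{eq:balance}, and the best speed is approximately $0.663/H_1$, attained at $\sigma_0\sqrt{\tau_1}\approx2.38$. Part (a) thus gives a quantitative, whole-vector version of the limit of~\cite{RGG} without a product assumption.
\end{remark}

\subsection{The temperature of the multiscale sampler}

In this subsection $h=\kappa J/d$ with $\kappa>0$ fixed, and constants may depend on $\kappa$. We assume that $J$, $1/(1-\alpha)$, $(\sigma^2d)^{\pm1}$, $T_0^{\pm1}$ and the errors $|e_n^j|$ are at most $K$.

\begin{theorem}\label{thm:dfol}
Let Assumption~\ref{ass:phi} hold, and suppose that $\alpha|1-\kappa\tau|\leq q$ for $\tau\in I$. Then~\eqref{eq:dfol} satisfies Assumption~\ref{ass:rule} with a larger $K$. Put
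\[
b=\frac{hH_T}J,\qquad\varrho=\alpha(1-b),\qquad\mathsf a=\frac{2b}{e^{2h/\varepsilon}-1}.
\]
Equation~\eqref{eq:balance} holds if and only if $b<2$ and
\begin{equation}\label{eq:temperature}
\boxed{T=T_0\Bigl(\frac2{2-b}+\mathsf a\Bigr)+\frac{\sigma^2H_T}4\,\frac{b\,(1+\varrho)}{(2-b)(1-\varrho)}+\frac{2hv}{J\sigma^2(2-b)} .}
\end{equation}
The speed is $h/(1+\mathsf a/2)$.
\end{theorem}

Thus memory heats the injected noise and, for given $b$, slows the sampler down. Letting $h,\sigma\to0$ in~\eqref{eq:temperature} with $v=0$ and $T_0=1$ leaves $T=1+\varepsilon H_T/J$.

\begin{corollary}\label{cor:dfol}
Let Assumption~\ref{ass:phi} hold, with $\nabla^2\Phi\geq1/K$ and $\theta_0$ within $K\sqrt d$ of the minimizer. Suppose that either
\begin{enumerate}[(i)]
\item $\Phi$ is quadratic and $h\Delta\Phi/J\leq2-1/K$, or
\item $\kappa\leq\kappa_0$, where $\kappa_0>0$ depends only on $K$.
\end{enumerate}
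Then~\eqref{eq:temperature} has a solution. For any solution $T$ and any $Cd\log d\leq n\leq d^K$, the iterate $\theta_n$ is $\Ot(1)$-close to $\pi_T$. In particular, it is $\Ot(1)$-close to $\pi_1$ if $T_0$ is such that $T=1$ is a solution. If instead $T_0=1$, then $|\theta_n-Y|\geq\sqrt d/C$ w.o.p.\ in every coupling with $Y\sim\pi_1$.
\end{corollary}

\begin{remark}[Strong convexity does not ensure a unique temperature]
Let $\Phi(\theta)=\sum_i\psi(\theta^i)$, with $\psi$ even and $\psi''(u)=1+L^4(\chi(u-L)+\chi(u+L))$, where $\chi$ is a smooth even mollifier. As $\chi$ concentrates, $\tau_T\to1+2L^4p_T(L)$, where $p_T$ is the limiting one-dimensional density. For large $L$ and narrow $\chi$, this gives $\tau_3<3/2$ and $\tau_{L^2}>L^2$.

Take $T_0=1$, $v=0$, $\varepsilon=J/d$, and $hd$ and $\sigma^2d$ small. The right side of~\eqref{eq:temperature} is then within $1/4$ of $1+\tau_T$. It exceeds $T$ at $T=1$ and $T=L^2$, and is below $T$ at $T=3$ and for large $T$. There are therefore at least three effective temperatures, so some stability condition is needed in Theorem~\ref{thm:gibbs}(b).
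\end{remark}

\subsection{The speed limit and a sampler that approaches it}

\begin{theorem}\label{thm:speed}
Let Assumptions~\ref{ass:phi} and~\ref{ass:rule} hold. Suppose that $R(f,U)$ is computed from $U$ and at most $Q\leq\infty$ adaptively chosen values of $f$. At every effective temperature,
\[
\frac{m_T}d\leq\frac{2\min\{Q,\;J(1-\alpha^2)\}}{H_T}.
\]
The constant $2$ is sharp.
\end{theorem}

By Remark~\ref{rem:rwm}, no scheme in the class with temperature one is more than $3.02$ times as fast per evaluation as optimally tuned random walk Metropolis. The factor $1-\alpha^2=1-e^{-2h/\varepsilon}$ answers the question of~\cite{DNV} in this regime: memory lowers the attainable speed per probe.

The bound is approached by~\eqref{eq:dfol} with $\varepsilon=0$, but only if $h$ and $T_0$ are tuned using $H_1$. The following scheme needs no such information. Fix $3\leq J\leq K$, $\sigma_0\in(0,K]$ and $\delta>0$, take $\alpha=0$, and set
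\begin{equation}\label{eq:js}\tag{JS}
\boxed{\begin{aligned}
y_n^j&=\frac{\Phi(\theta_n+\sigma_0\eta\xi_n^j)-\Phi(\theta_n)}{\sigma_0}+e_n^j,\\
\theta_{n+1}&=\theta_n+\frac{2\eta}{|y_n|^2+\delta}\Bigl(-(J-2)\sum_{j=1}^Jy_n^j\xi_n^j+\sqrt{J(J-2)\delta}\;\xi_n^0\Bigr).
\end{aligned}}
\end{equation}
The error vectors $e_n\in\R^J$ are i.i.d., are independent of the Gaussian vectors, and satisfy $\Prob(|e_n|\leq K)\geq1/K$. They need not be centered or integrable, and the algorithm does not know their law.

\begin{theorem}\label{thm:stein}
Let $\Phi$ be $\mathcal C^2$ with $\|\nabla^2\Phi\|\leq K$, and let $\pi_1$ have logarithmic Sobolev constant at most $K$. Constants may depend on $\delta$.
\begin{enumerate}[(a)]
\item If $\theta_0$ is within $K\sqrt d$ of the mean of $\pi_1$, then the iterate $\theta_n$ of~\eqref{eq:js} is $\Ot(1)$-close to $\pi_1$ for every $Cd\log d\leq n\leq d^K$.
\item If Assumption~\ref{ass:phi} holds and $e_n=0$, then~\eqref{eq:js} satisfies Assumption~\ref{ass:rule} with a larger $K$, and $D=m$ identically. For every $\iota>0$, its speed is at least $(2-\iota)(J-2)/H_1$ when $\sigma_0$ and $\delta$ are small enough in terms of $\iota$ and $K$.
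\end{enumerate}
\end{theorem}

An iteration costs $J+1$ evaluations, which can be made in parallel. For $J\geq4$ the speed per evaluation already exceeds that of the best random walk Metropolis algorithm. As $\delta\to0$ the injected noise disappears, and the probes alone supply the thermal fluctuations.

\section{Proofs of the main results (general schemes)}\label{sec:general}

\subsection*{Comments on the proof strategy}

The displacement is a linear combination of Gaussian vectors, with coefficients that depend on those vectors. After rounding, the relevant coefficients carry only $\Ot(1)$ bits. Conditionally on them, each Gaussian vector is within $\Ot(1)$ of an independent one, although its length is about $\sqrt d$. This produces a Brownian motion run on a random clock, plus a remainder of size $\Ot(\eta)$ per iteration. The frozen chain identifies the mean of the remainder, and its fluctuations add up to $\Ot(1)$ over $d$ iterations.

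\subsection{Drift and clock}\label{sub:drift}

We may assume that $d$ is large. Let $\ell=\lceil\log^2d\rceil$ and $N=\lceil d^K\rceil+d$, and note that $q^\ell$ is smaller than any power of $1/d$. We fix a constant $\Gamma$, a set $\Dom\subset\{\gamma\leq\Gamma\}$, and a $C\eta$-Lipschitz function $\Theta\colon\R^d\to[1/C,C]$ with $D=\Theta m$ on $\Dom$.

We truncate the scheme by projecting $c_n$ onto the ball of radius $\ell$. Lemma~\ref{lem:drift} will show that this changes nothing. W.o.p., all relevant Gaussian vectors have norm at most $2\sqrt d$. Over $O(\ell)$ iterations, $\theta_n$ then moves by $\Ot(1)$, and $\gamma,\tau,\Theta$ change by $\Ot(\eta)$. Truncation also bounds the moments of all variables below by powers of $d$, so Lemma~\ref{lem:azuma}(a) lets us insert w.o.p.\ bounds into conditional expectations.

Set $\theta_n=\theta_0$ and $c_n=0$ for $n<0$, and let $(\omega_n)$ be independent auxiliary randomness. Let $\F_n$ be generated by the initial conditions $\theta_0,X_0$ and by $(x_i,U_i,\omega_i)_{i<n}$. Then $\theta_n$ is $\F_n$-measurable, and
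\[
G_k=\{\theta_i\in\Dom\text{ for all }i\leq k-\ell\}\in\F_{k-\ell}.
\]
Round $c_n$ to $\hat c_n\in d^{-K-2}\Z^{J+1}$, and define
\[
\hat A_k^j=\beta_j\sum_{i=0}^{\ell-1}\alpha_j^i\hat c_{k+i}^j,\qquad
V_k=\eta\sum_{j=0}^J\hat A_k^jx_k^j,\qquad
h_k=\frac{\eta^2|\hat A_k|^2}{2\Theta(\theta_k)},\qquad t_n=\sum_{k=0}^{n-1}h_k .
\]
Expanding the probes in their innovations shows that, w.o.p.,
\begin{equation}\label{eq:tilde}
\tilde\theta_n:=\theta_0+\sum_{k=0}^{n-1}V_k=\theta_n+\Ot(1)\qquad(n\leq N).
\end{equation}
Indeed, the vectors $\xi^j_{-1}$ and the last $\ell$ innovations contribute $\Ot(1)$ to the difference. For every other innovation, the two coefficients differ by $O(d^{-K-2})$.

\begin{lemma}\label{lem:local}
W.o.p., for all $0\leq n\leq N+\ell$, all $1\leq j\leq J$ and all $a\in\R^{J+1}$ with $|a|\leq\ell$,
\[
\eta\xi_n^j\cdot\Bigl(\nabla\Phi\Bigl(\theta_n+\eta\sum_{i=0}^Ja^i\xi_n^i\Bigr)-\nabla\Phi(\theta_n)\Bigr)=\tau(\theta_n)a^j+\Ot(\eta).
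\]
\end{lemma}

\begin{proof}
Condition on $\F_{n-\ell}$ and write $\theta=\theta_{n-\ell}$. Let $\Xi$ be the matrix with columns $x_k^i$, for $n-\ell\leq k\leq n$ and $0\leq i\leq J$. Then
\[
\xi_n^i=\Xi u_i+\alpha_i^{\ell+1}\xi^i_{n-\ell-1},
\]
where the $u_i$ are deterministic and orthogonal, with $|u_i|^2=1-\alpha_i^{2\ell+2}$. Both evaluation points have the form $\theta+w+\eta\Xi u$, where $w$ is in the span of the old probes $\xi^i_{n-\ell-1}$ and $|u|,|w|=\Ot(1)$. Their vectors $u$ differ by $\sum_ia^iu_i$. It therefore suffices to prove, uniformly in such $(u,w)$, that
\[
\Psi(\Xi):=\eta\,\Xi u_j\cdot\bigl(\nabla\Phi(\theta+w+\eta\Xi u)-\nabla\Phi(\theta)\bigr)=\tau(\theta)\,u_j\cdot u+\Ot(\eta).
\]

For fixed $(u,w)$, Gaussian integration by parts gives $\E\Psi=(u_j\cdot u)\,\E\tau(\theta+w+\eta\Xi u)$. This has the required form because $\tau$ is $K\eta$-Lipschitz.

On the convex set $\{\|\Xi\|\leq3\sqrt d\}$, whose complement has probability at most $e^{-d/C}$, the gradient of $\Psi$ has Frobenius norm at most
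\[
K\eta\bigl(|w|+\eta|\Xi u|\bigr)+K\eta^2|\Xi u_j||u|=\Ot(\eta).
\]
Apply Gaussian concentration to a Lipschitz extension of $\Psi$ from this set. Within the set, deviations larger than $r\,\Ot(\eta)$ have probability at most $2e^{-r^2/2}$ for $r\geq1$. The parameters $(u,w)$ admit a $d^{-2}$-net with $\exp(\Ot(1))$ points, and $\Psi$ is $\Ot(1)$-Lipschitz in them. A union bound, with $r$ a large power of $\log d$, concludes the proof.
\end{proof}

\begin{lemma}\label{lem:drift}
W.o.p., for every $k\leq N$ such that $G_k$ occurs, the truncation is inactive up to time $k+\ell$. If also $k\geq\ell$, then
\begin{align}
\E[h_k\mid\F_{k-\ell}]&=\eta^2m(\theta_{k-\ell})+\Ot(\eta^3),\label{eq:meanclock}\\
\E[V_k+h_k\nabla\Phi(\theta_k)\mid\F_{k-\ell}]&=\Ot(\eta^2).\label{eq:meandrift}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1. The recursion for the slopes.} Let $s_n=\nabla f_n(0)$. Lemma~\ref{lem:local} gives $\|\nabla f_n-\nabla f_{s_n,\tau(\theta_n)}\|_\infty=\Ot(\eta)$ and
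\begin{equation}\label{eq:slopes}
s^j_{n+1}=\alpha\bigl(s_n^j+\tau(\theta_n)c_n^j\bigr)+\beta\eta\,x_{n+1}^j\cdot\nabla\Phi(\theta_{n+1})+\Ot(\eta).
\end{equation}
On $G_k$ we have $\gamma(\theta_n)\leq\Gamma+1$ for $n\leq k+\ell$. Since $x_{n+1}$ is independent of $\theta_{n+1}$, the Gaussian term is $O(\log d)$ w.o.p., and so is $s_0$. If the truncation is inactive at time $n$, then Assumption~\ref{ass:rule}(a) and the inequality $\alpha|1-\kappa\tau|\leq q$ of Lemma~\ref{lem:frozen} give $|s_{n+1}|\leq q|s_n|+C\log d$. By induction, $|R(f_n,U_n)|\leq C\log d<\ell$.

\emph{Step 2. Coupling with the frozen chain.} Write $\E'=\E[\,\cdot\mid\F_{k-\ell}]$ and $g=\nabla\Phi(\theta_{k-\ell})$, and let $\gamma,\tau,m,D$ be evaluated at $\theta_{k-\ell}$. Let $\hat g$ be a unit vector with $\eta g=\gamma\hat g$. Drive a stationary frozen chain $(\bar s_n,\bar c_n)$ by $z_n^j=\hat g\cdot x_n^j$ and $U_n$ for $n\geq k-\ell$, and by independent variables before that time. Let $\bar A_n$ be its total coefficients.

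For $k-\ell\leq n<k+\ell$, the vector $\nabla\Phi(\theta_{n+1})-g$ is $\Ot(1)$ and independent of $x_{n+1}$. Also, $U_n$ is independent of $(f_n,\bar s_n)$. So~\eqref{eq:slopes} and Assumption~\ref{ass:rule}(b) yield
\[
s_{n+1}=\alpha\bigl(s_n+\tau\vec R(f_{s_n,\tau},U_n)\bigr)+\beta\gamma z_{n+1}+\epsilon_n,\qquad\E'|\epsilon_n|=\Ot(\eta).
\]
By Assumption~\ref{ass:rule}(c), $\E'|s_{n+1}-\bar s_{n+1}|\leq q\,\E'|s_n-\bar s_n|+\Ot(\eta)$. The initial discrepancy is negligible after $\ell$ steps. Using (b) again, we obtain
\begin{equation}\label{eq:Aclose}
\E'|\hat A_k-\bar A_k|=\Ot(\eta).
\end{equation}

\emph{Step 3. The two means.} Both vectors in~\eqref{eq:Aclose} are $\Ot(1)$ w.o.p., so $\E'|\hat A_k|^2=2D+\Ot(\eta)$. Together with $\Theta(\theta_k)=\Theta(\theta_{k-\ell})+\Ot(\eta)$, this proves~\eqref{eq:meanclock}.

For any unit vector $u$, splitting according to whether $|u\cdot x_k^j|\leq\log d$ gives $\E'[(\hat A_k^j-\bar A_k^j)\,u\cdot x_k^j]=\Ot(\eta)$, uniformly in $u$. Moreover, $\bar A_k$ is independent of $x_k^0$ and of the components of the $x_k^j$ orthogonal to $\hat g$. Hence
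\[
\E'V_k=\eta\hat g\,\E'\sum_{j=1}^J\bar A_k^jz_k^j+\Ot(\eta^2)=-\eta^2m\,g+\Ot(\eta^2).
\]
Finally, $|g|\leq\Gamma/\eta$, so $\E'[h_k\nabla\Phi(\theta_k)]=g\,\E'h_k+\Ot(\eta^2)=\eta^2m\,g+\Ot(\eta^2)$. This proves~\eqref{eq:meandrift}.
\end{proof}

Since $h_k=\Ot(\eta^2)$, equation~\eqref{eq:meanclock} and Lemma~\ref{lem:azuma}(b) show that, w.o.p.,
\begin{equation}\label{eq:clock}
t_n-t_{n_0}=\eta^2\sum_{k=n_0}^{n-1}m(\theta_k)+\Ot(\eta)
\end{equation}
whenever $n_0\leq n\leq\min\{n_0+Cd,N\}$ and $\theta_0,\dots,\theta_{n-1}\in\Dom$.

\subsection{Construction of the Brownian motion}\label{sub:bm}

Define the filtration
\[
\Hh_k=\F_k\vee\sigma(\hat c_k,\dots,\hat c_{k+\ell-1}),\qquad\F_k\subset\Hh_k\subset\F_{k+\ell}.
\]
The variables $\hat A_k$, $h_k$ and $\tilde\theta_k$ are $\Hh_k$-measurable. The list $(\hat c_k,\dots,\hat c_{k+\ell-1})$ takes at most $e^{\Lambda}$ values, with $\Lambda=\Ot(1)$. Except with probability $e^{-\ell}$, the value it takes has conditional probability at least $e^{-\Lambda-\ell}$ given $\F_k$. Now $x_k=(x_k^0,\dots,x_k^J)$ is independent of $\F_k$. Its law given $\Hh_k$ is therefore, w.o.p., at most $e^{\Lambda+\ell}$ times the standard Gaussian measure.

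By Lemma~\ref{lem:coupling}, we can use $\omega_k$ to construct an $\Hh_{k+1}$-measurable standard Gaussian vector $\check x_k$, \emph{independent of $\Hh_k$}, such that
\begin{equation}\label{eq:fresh}
|x_k-\check x_k|=\Ot(1)\quad\text{w.o.p.}
\end{equation}
The conditional couplings can be chosen measurably: minimize the continuous cost $\min\{1,(|x-\check x|-r)_+\}$, with $r$ the radius in the lemma, and use~\cite[Corollary~5.22]{Villani}.

Let $w_k=\sum_j\hat A_k^j\check x_k^j/|\hat A_k|$, or $w_k=\check x_k^0$ if $\hat A_k=0$. This vector is standard Gaussian and independent of $\Hh_k$. Using further randomness from $\omega_k$, extend it to a Brownian path $B_k$ on $[0,1]$, independent of $\Hh_k$, with $B_k(1)=w_k$.

Let $W$ be the concatenation of the paths $\sqrt{h_k}\,B_k(\cdot/h_k)$ on the intervals $[t_k,t_{k+1}]$, continued independently after $t_N$. By backward induction on $k$, the process $W_{t_k+\cdot}-W_{t_k}$ is a Brownian motion independent of $\Hh_k$. In particular, $W$ is independent of the initial conditions. With $\Delta W_k=W_{t_{k+1}}-W_{t_k}$, we have
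\begin{equation}\label{eq:euler}
\tilde\theta_{k+1}=\tilde\theta_k-h_k\nabla\Phi(\theta_k)+\sqrt{2\Theta(\theta_k)}\,\Delta W_k+r_k .
\end{equation}
By~\eqref{eq:fresh} and~\eqref{eq:meandrift}, the remainder satisfies, w.o.p.\ on $G_k$,
\begin{equation}\label{eq:remainder}
r_k=\Ot(\eta),\qquad\E[r_k\mid\F_{k-\ell}]=\Ot(\eta^2)\quad\text{if }k\geq\ell .
\end{equation}

\subsection{Strong convergence}\label{sub:compare}

Let $X$ solve the equation in~\eqref{eq:sde} from $X_0$, with $\Theta$ replaced by a function $\Theta^\circ$ that is either $\Theta$ or a constant. Suppose that, w.o.p.\ on $G_k$,
\begin{equation}\label{eq:Xgood}
\gamma(X_{t_k})=\Ot(1),\qquad\Theta^\circ(X_{t_k})=\Theta(X_{t_k})+\Ot(\eta).
\end{equation}
The exponential martingale inequality, applied to each coordinate, shows that $X$ moves by $\Ot(1)$ during $[t_k,t_{k+1}]$. Freezing its drift on this interval therefore costs $\Ot(\eta^2)$. Freezing its diffusion coefficient costs a stochastic integral of size $\Ot(\eta)$, with mean zero given $\Hh_k$. Thus $X_{t_k}$ also satisfies a recursion of the form~\eqref{eq:euler}--\eqref{eq:remainder}, with $\Theta^\circ$ in place of $\Theta$.

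For $Z_k=\tilde\theta_k-X_{t_k}$, we obtain
\begin{equation}\label{eq:Z}
Z_{k+1}-Z_k=-h_k\bigl(\nabla\Phi(\theta_k)-\nabla\Phi(X_{t_k})\bigr)+\sqrt2\,\nu_k\Delta W_k+r_k,
\end{equation}
with a new remainder satisfying~\eqref{eq:remainder}, and
\[
\nu_k=\sqrt{\Theta(\theta_k)}-\sqrt{\Theta^\circ(X_{t_k})}=\Ot\bigl(\eta(1+|Z_k|)\bigr).
\]

\begin{lemma}\label{lem:window}
Assume~\eqref{eq:Xgood} on the time range considered. Fix $|\lambda|\leq C$ and a symmetric matrix $P$ with spectrum in $[1/C,C]$, and write $|z|_P^2=z\cdot Pz$. The following holds w.o.p. Let $n_0<n\leq\min\{n_0+Cd,N\}$ be such that $\theta_0,\dots,\theta_{n-1}\in\Dom$ and $\rho:=1+\max_{n_0\leq k<n}|Z_k|\leq C\sqrt d$. Suppose that the pairs $(\theta,\theta')=(\theta_k,X_{t_k})$, for $n_0\leq k<n$, satisfy
\begin{equation}\label{eq:onesided}
(\theta-\theta')\cdot P\bigl(\nabla\Phi(\theta)-\nabla\Phi(\theta')\bigr)-\tr P\,\Bigl(\sqrt{\Theta(\theta)}-\sqrt{\Theta(\theta')}\Bigr)^2\geq\lambda|\theta-\theta'|_P^2 .
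\end{equation}
Then
\[
|Z_n|_P^2\leq e^{-2\lambda(t_n-t_{n_0})}|Z_{n_0}|_P^2+\Ot(\rho).
\]
\end{lemma}

\begin{proof}
The three terms in~\eqref{eq:Z} are $\Ot(\eta^2\rho)$, $\Ot(\eta\rho)$ and $\Ot(\eta)$. Moreover, $\eta\rho\leq C$ and $|\Delta W_k|_P^2=h_k(\tr P+\Ot(\sqrt d))$. Expanding the square and using~\eqref{eq:tilde}, \eqref{eq:Xgood} and~\eqref{eq:onesided} gives
\begin{equation}\label{eq:square}
|Z_{k+1}|_P^2\leq(1-2\lambda h_k)|Z_k|_P^2+2\sqrt2\,\nu_kZ_k\cdot P\Delta W_k+2Z_k\cdot Pr_k+\Ot(\eta^2\rho).
\end{equation}
We claim that all partial sums, starting at $n_0$, of the last three terms are $\Ot(\rho)$. For the last term this is immediate. For the other two, a union bound over integers lets us treat $\rho$ as a deterministic upper bound. We multiply each summand by the indicator that $G_k$ occurs and that the vector $Z$ appearing in it has norm at most $\rho$.

The term containing $\Delta W_k$ is centered Gaussian given $\Hh_k$, with standard deviation $\Ot(\eta^2\rho^2)=\Ot(\eta\rho)$. In the next term, replace $Z_k$ by $Z_{k-2\ell}$, which is $\F_{k-\ell}$-measurable. This costs $\Ot(\eta^2\rho)$ for each $k\geq n_0+2\ell$, and the earlier summands total $\Ot(\eta\rho)$. The new summands are $\Ot(\eta\rho)$, with conditional mean $\Ot(\eta^2\rho)$ by~\eqref{eq:remainder}. Lemma~\ref{lem:azuma}(b) proves the claim in both cases.

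Subtract these partial sums from $|Z_k|_P^2$ and apply the discrete Gr\"onwall inequality to~\eqref{eq:square}. The result follows because $t_n-t_{n_0}\leq C$ by~\eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $\Theta^\circ=\Theta$ and $X_0=\theta_0$. The estimate on $t_n$ is~\eqref{eq:clock}. It shows that only times $t\leq C$ matter, and for these $\gamma(X_t)=\Ot(1)$ w.o.p.\ by Gr\"onwall's inequality. So~\eqref{eq:Xgood} holds. Since $\Theta$ is $K\eta$-Lipschitz, \eqref{eq:onesided} holds everywhere with $P$ the identity and $\lambda=-C$. Lemma~\ref{lem:window} gives $|Z_n|^2\leq\Ot(1)(1+\max_{k<n}|Z_k|)$, so $Z_n=\Ot(1)$ by induction. We conclude by~\eqref{eq:tilde}.
\end{proof}

\subsection{Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Take $\Theta^\circ=T$ and $X_0\sim\pi_T$. Since $\gamma$ and $\tau$ are $K\eta$-Lipschitz, the concentration inequality~\eqref{eq:conc} gives, w.o.p.,
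\begin{equation}\label{eq:typical}
\bigl(\gamma(X_t),\tau(X_t)\bigr)=(\gamma_T,\tau_T)+\Ot(\eta)
\end{equation}
on the grid $\eta^2\Z\cap[0,d^K]$. Between grid times $X$ moves by $\Ot(1)$, so~\eqref{eq:typical} holds on the whole interval, which contains $t_N$.

\emph{Part (a).} Let $\bar\theta$ be the mean of $\pi_T$. The identity $Td=\int(\theta-\bar\theta)\cdot\nabla\Phi\,\dd\pi_T$ and the Poincar\'e inequality give $\gamma_T\geq T/\sqrt K$. By Lemma~\ref{lem:frozen}, the functions $\gamma,m,D$ are bounded below when $(\gamma,\tau)$ is within $1/C$ of $(\gamma_T,\tau_T)$. Let $\Dom$ be the corresponding set, and choose $\Theta$ as in Remark~\ref{rem:theta}. Then~\eqref{eq:balance} and~\eqref{eq:typical} imply~\eqref{eq:Xgood}.

With $X_0=\theta_0$, the preceding induction gives $|\theta_n-X_{t_n}|=\Ot(1)$ up to and including the first exit from $\Dom$. By~\eqref{eq:typical}, no exit occurs and $m(\theta_n)=m_T+\Ot(\eta)$. The clock estimate follows from~\eqref{eq:clock}.

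\emph{Part (b).} Take $X_0$ independent of $\theta_0$, so that $|Z_0|_P\leq C_0\sqrt d$ w.o.p. Choose $\Gamma\geq\gamma_T+1$ such that $\gamma(\theta)\leq\Gamma$ whenever $|\theta-\theta'|_P\leq(C_0+1)\sqrt d$ and $\gamma(\theta')\leq\gamma_T+1$. Set $\Dom=\{\gamma\leq\Gamma\}$ and $\Theta=\T(\min\{\gamma,\Gamma\},\tau)$. Again~\eqref{eq:Xgood} holds. While the scheme is in $\Dom$, Assumption~\ref{ass:stable} gives~\eqref{eq:onesided} with $\lambda=K^{-2}$, as well as $m\geq1/C$.

Apply Lemma~\ref{lem:window} on a window of length $d$, during which the clock advances by at least $1/C$. Induction within the window, followed by Young's inequality at its end, gives
\[
\max_{n_0\leq n\leq n_0+d}|Z_n|_P\leq|Z_{n_0}|_P+\Ot(1),\qquad
|Z_{n_0+d}|_P\leq(1-1/C)|Z_{n_0}|_P+\Ot(1).
\]
Consequently $|Z_n|_P\leq(1-1/C)^{\lfloor n/d\rfloor}C_0\sqrt d+\Ot(1)$. By the choice of $\Gamma$, this keeps the scheme in $\Dom$. It also gives $Z_n=\Ot(1)$ for $n\geq Cd\log d$, and the clock estimate follows as before.

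\emph{The law of $\theta_n$.} The variable $X_{t_n}$ need not have law $\pi_T$, because $t_n$ is random. Let $t'$ be $t_n$ rounded down to the grid. Then $|\theta_n-X_{t'}|=\Ot(1)$ w.o.p., and summing over the possible values of $t'$ gives $\Prob(X_{t'}\in\cdot)\leq2d^{K+1}\pi_T$. Lemma~\ref{lem:coupling} concludes the proof.
\end{proof}

\section{Proofs of the main results (temperatures and speeds)}\label{sec:particular}

In the frozen chain, put $\zeta_n=\beta\sum_{i\geq0}\alpha^iz_{n-i}$ and $p_n=\sum_{i\geq1}\alpha^i\vec c_{n-i}$. Iterating~\eqref{eq:frozen}, and using stationarity in~\eqref{eq:mD}, gives
\begin{equation}\label{eq:unroll}
s_n=\gamma\zeta_n+\tau p_n,\qquad\gamma m=-\E[\vec c_0\cdot\zeta_0],\qquad2D=\E|c_0|^2+2\,\E[\vec c_0\cdot p_0].
\end{equation}
Therefore
\begin{equation}\label{eq:energy}
\tau D-\gamma^2m=\E\Bigl[\vec c_0\cdot s_0+\frac\tau2|c_0|^2\Bigr].
\end{equation}
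So~\eqref{eq:balance} says that the mean change of the potential in one iteration vanishes.

\subsection{The multiscale sampler}

\begin{proof}[Proof of Theorem~\ref{thm:dfol}]
Conditions (a) and (b) of Assumption~\ref{ass:rule} are immediate, and (c) is the hypothesis on $\alpha|1-\kappa\tau|$. Let $\tau>0$, $b=\kappa\tau$, $\varrho=\alpha(1-b)$ and $o=\sigma_0\tau/2$. For each probe, the variable $y_n=s_n^j+o$ of the frozen chain satisfies
\[
c_n^j=-\kappa(y_n+\epsilon_n),\qquad y_{n+1}=\varrho y_n+(1-\alpha)o-\alpha b\,\epsilon_n+\beta\gamma z^j_{n+1},
\]
where the $\epsilon_n$ are i.i.d.\ and centered, with variance $\bar v=2v/\sigma_0^2$. Also $(c^0_n)^2=2\kappa JT_0$. Hence
\[
\mu:=\E y_0=\frac{(1-\alpha)o}{1-\varrho},\qquad
\E y_0^2=\mu^2+\frac{\beta^2\gamma^2+\alpha^2b^2\bar v}{1-\varrho^2},\qquad
m=\frac{J\kappa\beta^2}{1-\alpha\varrho}.
\]
The last formula gives the speed. The right side of~\eqref{eq:energy} equals
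\[
J\kappa\Bigl[\tau T_0+o\mu+\frac{b\bar v}2-\Bigl(1-\frac b2\Bigr)\E y_0^2\Bigr].
\]
This is positive if $b\geq2$, in which case~\eqref{eq:balance} fails. For $b<2$, substitute the moments and use the identities
\[
1-\varrho^2=\beta^2+\alpha^2b(2-b),\qquad2(1-\varrho)-(2-b)(1-\alpha)=b(1+\alpha).
\]
After division by $\tau m$, the result is
\begin{equation}\label{eq:localT}
\frac Dm=(1-B)F(\tau)+B\frac{\gamma^2}\tau,\qquad
B=\frac{b(1+\alpha\varrho)}{2(1-\varrho^2)}=1-\frac{(2-b)(1-\alpha\varrho)}{2(1-\varrho^2)}\in(0,1),
\end{equation}
where
\[
F(\tau)=T_0\Bigl(\frac2{2-b}+\frac{2\alpha^2b}{\beta^2}\Bigr)+\frac{\sigma_0^2\tau\,b(1+\varrho)}{4(2-b)(1-\varrho)}+\frac{\kappa\bar v}{2-b}.
\]
Since $\gamma_T^2=T\tau_T$, equation~\eqref{eq:balance} becomes $T=F(\tau_T)$, which is~\eqref{eq:temperature}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dfol}]
In both cases $|1-\kappa\tau|\leq1$ on $I$, so Theorem~\ref{thm:dfol} applies. The continuous map $T\mapsto F(\tau_T)$ takes values in some interval $[1/C,C]$, and so has a fixed point. By strong convexity, every fixed point is an effective temperature once $K$ is enlarged.

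We verify Assumption~\ref{ass:stable}. Its growth conditions follow from~\eqref{eq:localT}, which also shows that $\sqrt\T$ is $\sqrt{B/\tau}$-Lipschitz in $\gamma$. In case (i), $\tau$ is constant. With $P=\nabla^2\Phi$ we have $\tr P=\tau d$, so the left side of the required inequality is at least $(1-B)|P(\theta-\theta')|^2$.

In case (ii), $B/\tau=O(\kappa)$, and $\partial_\tau\sqrt\T=O(\kappa)$ for $\gamma\leq\gamma_T+1$. Changing first $\gamma$ and then $\tau$ gives
\[
\Bigl|\sqrt{\T(\theta)}-\sqrt{\T(\theta')}\Bigr|\leq C\sqrt\kappa\,\eta|\theta-\theta'|,
\]
with $C$ independent of $\kappa$. The inequality then holds for small $\kappa$, with $P$ the identity. Theorem~\ref{thm:gibbs}(b) now applies.

For the last assertion, let $\theta_*$ be the minimizer and $\varphi(\theta)=(\theta-\theta_*)\cdot\nabla\Phi(\theta)/d$. This function has mean $T$ under $\pi_T$. It is $C\eta$-Lipschitz on a ball of radius $C\sqrt d$ that carries overwhelming mass under both $\pi_T$ and $\pi_1$. Thus $\varphi(\theta_n)=T+\Ot(\eta)$ and $\varphi(Y)=1+\Ot(\eta)$ w.o.p. If $T_0=1$, then $T\geq1+b/2$, and the claim follows.
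\end{proof}

\subsection{The speed limit}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Since $D=Tm_T$ and $\gamma_T^2=T\tau_T$, it suffices to show that
\begin{equation}\label{eq:limit}
(\gamma m)^2\leq2D\min\{Q,J\beta^2\}.
\end{equation}
For $j\geq1$ we have $A_0^j=\beta c_0^j+\alpha A_1^j$, and $c_0$ is independent of $z_i$ for $i\geq1$. By stationarity, $\E[A_0^jz_i^j]=\alpha^i\,\E[A_0^jz_0^j]$. Bessel's inequality gives $\E(A_0^j)^2\geq\beta^{-2}(\E[A_0^jz_0^j])^2$. Summing over $j$ and using the Cauchy--Schwarz inequality yields $(\gamma m)^2\leq2DJ\beta^2$.

Next, condition on all the seeds and on $(z_i)_{i<0}$. By~\eqref{eq:unroll}, each value of $f$ queried at times $0,\dots,n-1$ amounts to one adaptively chosen linear measurement of $\mathbf z=(z_0,\dots,z_{n-1})$. The conditional mean of $\mathbf z$ given these measurements is its projection onto the span of the measured directions. By successive orthogonalization, its expected squared norm is at most $nQ$. The vector
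\[
\mathbf A=\Bigl(\beta\sum_{k=i}^{n-1}\alpha^{k-i}\vec c_k\Bigr)_{0\leq i<n}
\]
is a function of the measurements, so $(\E[\mathbf A\cdot\mathbf z])^2\leq nQ\,\E|\mathbf A|^2$. Its $i$th block differs from $\vec A_i$ by $O(\alpha^{n-i})$ in $L^2$. Dividing by $n^2$ and letting $n\to\infty$ completes the proof of~\eqref{eq:limit}.

For sharpness, use~\eqref{eq:dfol} with $\alpha=0$ and $v=0$, for which $Q=J$. Given $b\in(0,2)$, take $h=bJ/H_1$ and $T_0=1-b/2-b\sigma^2H_1/8$, with $\sigma^2d$ small enough that $T_0>0$. By Theorem~\ref{thm:dfol}, $T=1$ is an effective temperature, with speed $bJ/H_1$.
\end{proof}

\subsection{The James--Stein sampler}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
With $S=|y|^2+\delta$, the coefficients of~\eqref{eq:js} are $\vec c=-2(J-2)y/S$ and $c^0=2\sqrt{J(J-2)\delta}/S$. They are bounded Lipschitz functions of $y$, and they satisfy the pointwise identity
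\begin{equation}\label{eq:stein}
-\dv\vec c=\frac{2(J-2)\bigl((J-2)|y|^2+J\delta\bigr)}{S^2}=\frac{|c|^2}2\;\geq\;\frac{2(J-2)^2}S .
\end{equation}
In other words, $(c^0)^2$ is Stein's unbiased estimate~\cite{Stein} of the risk saved by the shrinkage $y\mapsto y+\vec c(y)$.

\emph{Step 1. Part (b).} Assumption~\ref{ass:rule} holds with $\kappa=0$. In the frozen chain, $y^j=\gamma z^j+\sigma_0\tau/2$. Integration by parts in $z$ and~\eqref{eq:stein} give $m=-\E\dv\vec c=D$. Since $\gamma_1\geq1/C$,
\[
\tau_1m_1=\gamma_1^2m_1\geq2(J-2)^2\,\E\frac1{(|z|+C\sigma_0)^2+C\delta},
\]
with $C$ independent of $\delta$. The right side tends to $2(J-2)$ as $\sigma_0,\delta\to0$, because $\E|z|^{-2}=1/(J-2)$.

\emph{Step 2. Strong convergence under the hypotheses of (a).} Take $\Theta=1$ and $\Dom=\{\gamma\leq\Gamma\}$. Integrating by parts in $\xi_k^j$, with the errors held fixed, gives
\[
\E[c_k^j\xi_k^j\mid\F_k]=\eta\,\E\bigl[\partial_jc^j(y_k)\,\nabla\Phi(\theta_k+\sigma_0\eta\xi_k^j)\mid\F_k\bigr]
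=\eta\,\E[\partial_jc^j(y_k)\mid\F_k]\,\nabla\Phi(\theta_k)+O(\eta).
\]
Here $\hat A_k=\hat c_k$ and $h_k=\eta^2|\hat c_k|^2/2\leq C\eta^2$. Summing over $j$ and using~\eqref{eq:stein} proves~\eqref{eq:meandrift} directly.

Sections~\ref{sub:bm} and~\ref{sub:compare} use only this estimate, the bounds on the coefficients and on the clock, and the Hessian bound. So the first estimate of Theorem~\ref{thm:strong} holds, over $Ld$ iterations for any constant $L$. In addition, if $\theta_k\in\Dom$, then $|y_k|\leq C_\Gamma$ with conditional probability at least $1/(2K)$. By~\eqref{eq:stein} and Azuma's inequality,
\begin{equation}\label{eq:lowerclock}
t_n\geq\frac n{C_\Gamma d}-\Ot(\eta)
\end{equation}
w.o.p., as long as the scheme stays in $\Dom$.

\emph{Step 3. One window.} Write $\pi=\pi_1$. Call a random vector $\theta$ \emph{$(\Lambda,r)$-warm on an event $E$} if there is $Y$ such that $|\theta-Y|\leq r$ on $E$ and $\Prob(E,\,Y\in\cdot)\leq e^\Lambda\pi$. Start the scheme and the diffusion $X$ of Step 2 from such a $\theta$, with independent noise.

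We use two properties of the Langevin semigroup $(P_t)$. The Hessian bound implies Wang's Harnack inequality $(P_1g(\theta))^2\leq e^{C|\theta-\theta'|^2}P_1g^2(\theta')$. The logarithmic Sobolev inequality implies $\|P_tg\|_{L^8(\pi)}\leq\|g\|_{L^2(\pi)}$ for $t\geq t_*$, where $t_*$ depends only on $K$. See~\cite[Chapter~5]{BGL} for both. For a Borel set $\mathcal A$ and $t\geq1$, let $g=P_{t-1}\mathbf 1_{\mathcal A}$. Then
\begin{equation}\label{eq:warm}
\Prob(E,\,X_t\in\mathcal A)\leq e^{Cr^2}\,\E\bigl[\mathbf 1_E\,(P_1g^2(Y))^{4}\bigr]^{1/8}\leq e^{Cr^2+\Lambda/8}\|g\|_{L^8(\pi)}.
\end{equation}
The last norm is at most $\pi(\mathcal A)^{1/8}$, and it is at most $\pi(\mathcal A)^{1/2}$ if $t\geq t_*+1$.

Suppose that $\Lambda+r^2\leq C_0d$. By Gaussian concentration under $\pi$, we have $\pi(\gamma>\Gamma_1)\leq e^{-\Gamma_1^2d/C}$ for large $\Gamma_1$. Choose $\Gamma_1$, depending on $C_0$ and $K$, so that~\eqref{eq:warm} bounds $\Prob(E,\gamma(X_t)>\Gamma_1)$ by $e^{-d}$. Then, w.o.p.\ on $E$, we have $\gamma(X_t)\leq\Gamma_1$ on the grid $\eta^2\Z\cap[1,d]$.

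Suppose also that $\gamma(\theta)\leq\Gamma_1+1$ on $E$. Gr\"onwall's inequality on unit intervals gives a constant $\Gamma$ such that $\gamma(X_t)\leq\Gamma-1$ for all $t\leq d$, w.o.p.\ on $E$. Let $L=\lceil C_\Gamma(t_*+3)\rceil$, and fix $n\in[Ld,2Ld]$. By Step 2, w.o.p.\ on $E$, the scheme stays in $\Dom$, $|\theta_n-X_{t_n}|=\Ot(1)$, and $t_*+2\leq t_n\leq d$.

Let $Y'=X_{t'}$, where $t'$ is the point of $\eta^2\Z\cap[t_*+1,d]$ nearest to $t_n$. Summing~\eqref{eq:warm} over the grid gives
\[
\Prob(E,\,Y'\in\mathcal A)\leq e^{\Lambda_*}\pi(\mathcal A)^{1/2},\qquad\Lambda_*=Cr^2+\Lambda/8+2\log d .
\]
Let $\mathcal A$ be the set where the density of this measure with respect to $\pi$ exceeds $e^{2\Lambda_*+2\ell}$. Then $\pi(\mathcal A)\leq e^{-2\Lambda_*-2\ell}$, and so $\Prob(E,Y'\in\mathcal A)\leq e^{-\ell}$. Remove this event and the other exceptional events from $E$. On what remains, $\gamma(\theta_n)\leq\Gamma_1+1$, and $\theta_n$ is $(\Lambda',r')$-warm with
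\begin{equation}\label{eq:recursion}
\Lambda'=\Lambda/4+Cr^2+C\ell,\qquad r'=\Ot(1).
\end{equation}
The constant $C$ in $\Lambda'$ does not depend on $C_0$.

\emph{Step 4. Iteration.} Initially, $\gamma(\theta_0)\leq C$, and $\theta_0$ is $(0,C\sqrt d)$-warm on an event of overwhelming probability. By~\eqref{eq:recursion}, we can choose $C_0$, and then $\Gamma_1$, so that the hypotheses of Step 3 hold at the start of every window. The scheme is Markov because $\alpha=0$, so Step 3 can be repeated, and the exceptional probabilities add.

After $C\log d$ windows, and at all later ones, $\Lambda$ and $r$ are $\Ot(1)$. Every $n\in[Cd\log d,d^K]$, with a larger $C$, is a sum of at least that many window lengths in $[Ld,2Ld]$. Lemma~\ref{lem:coupling} proves (a).
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

Under our assumptions, a derivative-free scheme with Gaussian probes is described in high dimension by two scalar functions. Their ratio determines the equilibrium temperature, and one inequality between them limits the speed. For the multiscale sampler, this gives the bias explicitly and quantifies the cost of memory. It also leads to a sampler whose temperature is correct by a pointwise identity. Several questions remain open.
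\begin{itemize}
\item We keep $J$ and $\varepsilon/h$ bounded. Ensembles of size comparable to $d$, and the continuous-time dynamics, are not covered.
\item Our errors are polylogarithmic in Euclidean distance, which does not imply that the total variation error is small. It would be interesting to know which unadjusted rules achieve the latter.
\item We model evaluation errors as independent. We expect deterministic high-frequency oscillations, as in~\cite{DNV}, to contribute the same term to~\eqref{eq:temperature}, but we have not proved it.
\item The speed limit concerns the class~\eqref{eq:scheme}. It does not apply to methods that assemble a full gradient or use anisotropic probes.
\end{itemize}

\appendix
\section{Technical auxiliary results}

\begin{lemma}\label{lem:frozen}
Under Assumption~\ref{ass:rule}, we have $\alpha|1-\kappa\tau|\leq q$ for $\tau\in I$, and~\eqref{eq:frozen} has a unique integrable, stationary, nonanticipating solution. The functions $\gamma m$ and $D$ are bounded and Lipschitz on $[0,\Gamma]\times I$, with constants depending only on $K$ and $\Gamma$.
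\end{lemma}

\begin{proof}
By (a), $\vec R(f_{s,\tau},U)=-\kappa s+O(1)$. Letting $|s-s'|\to\infty$ in (c) proves the first claim, and hence $|s_{n+1}|\leq q|s_n|+C+\gamma|z_{n+1}|$. By (c), the solutions started from zero in the remote past converge in $L^1$, and the limit is the only solution of the stated kind. It satisfies $|s_n|\leq CS_n$, where $S_n=\sum_{i\geq0}q^i(1+|z_{n-i}|)$.

Consider two parameter pairs at distance $\epsilon$, driven by the same noise. Given the whole sequence $z$, the seed $U_n$ is independent of $(s_n,s_n')$. So (a), (b) and (c) give
\[
\E\bigl[|s_{n+1}-s'_{n+1}|\bigm|z\bigr]\leq q\,\E\bigl[|s_n-s_n'|\bigm|z\bigr]+C\epsilon S_{n+1}.
\]
Iterating and using (b), we find a function $S$ of $z$, with $\E S^2\leq C$, such that $\E[|A_0-A_0'|\mid z]\leq\epsilon S$ and $|A_0|+|A_0'|\leq S$. The assertions about $\gamma m$ and $D$ follow from~\eqref{eq:mD}.
\end{proof}

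If $\pi$ has Poincar\'e constant at most $C$, then by the theorem of Gromov and Milman~\cite{GM}, every $1$-Lipschitz function $\varphi$ satisfies
\begin{equation}\label{eq:conc}
\pi\bigl(|\varphi-\pi(\varphi)|>r\bigr)\leq Ce^{-r/C}.
\end{equation}
The next lemma is a form of the classical link between concentration and coupling; compare~\cite{Marton}. We use it with $p$ smaller than every power of $1/d$ and $p\geq e^{-\ell}$.

\begin{lemma}\label{lem:coupling}
Let $\pi$ satisfy~\eqref{eq:conc}, and let $p\in(0,1)$. Suppose that $\Prob(E)\geq1-p$ and $\Prob(E,\,Y\in\cdot)\leq e^\Lambda\pi$, with $\Lambda\geq0$. Then $Y$ can be coupled with $Y'\sim\pi$ so that $\Prob(|Y-Y'|>r)\leq2p$, where $r=C(\Lambda+\log(2/p))$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be closed, and let $\mathcal A^r$ be its closed $r$-neighborhood. If $\pi(\mathcal A)<pe^{-\Lambda}$, then $\Prob(Y\in\mathcal A)\leq2p$. Otherwise, \eqref{eq:conc} applied to the distance from $\mathcal A$ gives $\pi(\mathcal A^r)\geq1-p$. In both cases, $\Prob(Y\in\mathcal A)\leq\pi(\mathcal A^r)+2p$. By Strassen's theorem~\cite{Strassen}, this family of inequalities implies that the coupling exists.
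\end{proof}

\begin{lemma}\label{lem:azuma}
Consider random variables whose second moments are at most $d^C$, and a deterministic $a\geq d^{-C}$.
\begin{enumerate}[(a)]
\item Let $G$ belong to a $\sigma$-algebra $\mathcal G$. If $|M|\leq a$ w.o.p.\ on $G$, then $\E[|M|\mid\mathcal G]\leq2a$ w.o.p.\ on $G$.
\item Let $M_k$ be real and $\F_{k+2\ell}$-measurable. Suppose that, w.o.p., $|M_k|\leq a$ and $|\E[M_k\mid\F_{k-\ell}]|\leq a'$ for all $k\leq N$. Then, w.o.p., for all $n_0<n\leq N$,
\[
\Bigl|\sum_{k=n_0}^{n-1}M_k\Bigr|\leq\Ot\bigl(a\sqrt{n-n_0}\bigr)+a'(n-n_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\E[|M|\mathbf 1_G\mathbf 1\{|M|>a\}]$ is smaller than any power of $1/d$. Markov's inequality then gives (a). For the same reason, replacing $M_k$ by $M_k\mathbf 1\{|M_k|\leq a\}$ changes the conditional means negligibly, w.o.p. Along each residue class modulo $3\ell$, the centered truncated variables are martingale differences bounded by $2a$. Azuma's inequality and a union bound give (b).
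\end{proof}

\end{document}
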